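# Lower Bounds for Standard-Form Reformulations of the Bounded Nonlinear Complementarity Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

A nonlinear complementarity problem (NCP) in $n$ bounded variables is usually brought to standard form by adding $n$ multipliers. We ask whether a standard NCP of smaller order could serve instead. We consider continuously differentiable reformulations that depend on the problem function only through its value at one point, and that are *exact*, in the sense that solutions correspond one-to-one and continuously. We prove that order $2n$ is necessary if such a reformulation is affine, and also, for $n\ge 2$, if it preserves monotonicity. If it is required only to preserve b-regularity, then order $n+k$, with $1\le k\le n$, forces a metric distortion of at least $2^{n/k}/(74(n/k)^{5/2})$. We construct reformulations that meet this last bound up to a factor polynomial in $n/k$.

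**Key Words:** Nonlinear complementarity problem, bound constraints, reformulation, lower bounds, monotonicity.

## 1 Introduction

In [7], Gabriel studied a version of the NE/SQP method [10] that Pang and Qi [11] had proposed for the *upper bounded nonlinear complementarity problem* (UBNCP). This method works with the original $n$ variables. The alternative considered in [7] is to apply standard NE/SQP to an augmented NCP of order $2n$. The smaller size is one of the main arguments given for the bounded method, and the reported CPU savings range from 45% to 84%.

This comparison raises a question. The augmented system is only one way of writing the UBNCP in standard form, and a more economical one would weaken the argument for a special method. How far can the order $2n$ be lowered?

The closest earlier work concerns affine constructions. Eaves and Lemke [4] showed that piecewise linear systems can be written as linear complementarity problems, and Sakurai and Murofushi [12] studied the problem of minimizing the order of such a representation. Two known arguments give lower bounds on the order $m$ in our setting.

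First, the solution graph of the UBNCP has $3^n$ polyhedral pieces, whereas $m$ complementary pairs produce at most $2^m$. This counting argument, familiar from neural networks [9], gives $m\ge n\log_2 3\approx 1.585n$ for affine reformulations.

Second, if a reformulation is *both* affine and monotone, its solution set for the zero function is a polyhedron with at most $m$ inequalities that projects onto the cube. Then $m\ge 2n$, by the result of Fiorini, Kaibel, Pashkovich, and Theis [6] on extended formulations of the cube. This argument needs both hypotheses. Without monotonicity, the unit square, written as $|x_1+x_2-1|+|x_1-x_2|\le 1$, can be described with three complementary pairs. Without affinity, the single inequality $x_i(1-x_i)\ge0$ replaces two facets.

In this paper we show that either hypothesis alone forces order $2n$, and we determine the price of giving up both. All statements concern exact reformulations in the sense of Definition 2.1.

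1. An affine reformulation has order at least $2n$ (Theorem 3.9).
2. For $n\ge2$, a reformulation that preserves monotonicity has order at least $2n$, however nonlinear it is (Theorem 4.16).
3. Among reformulations of order $n+k$, $1\le k\le n$, that preserve b-regularity, the least possible distortion $D$ satisfies $\log_2D=n/k+O(1+\log(n/k))$ (Theorems 5.18 and 5.21).

The augmented system attains the first two bounds. We are not aware of earlier bounds of the second or third kind.

## 2 Reformulations of the Upper Bounded Problem

Let $a\in R^n$ be positive and let $f$ be continuously differentiable. The UBNCP asks for $x\in[0,a]$ such that $f_i(x)\ge0$ if $x_i=0$, $f_i(x)=0$ if $0<x_i<a_i$, and $f_i(x)\le0$ if $x_i=a_i$. After replacing $x_i$ by $x_i/a_i$ and $f_i$ by $a_if_i$, we may assume that the box is $X:=[0,1]^n$. Then $x$ is a solution if and only if $(x,f(x))$ belongs to

$$\Gamma_n:=\{(x,p)\in X\times R^n:\ p_i\le 0\text{ if }x_i>0,\ \ p_i\ge0\text{ if }x_i<1\}.$$

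Let $\Pi$ be the Euclidean projection onto $X$. The map $q\mapsto(\Pi(q),\Pi(q)-q)$ is a bijection from $R^n$ onto $\Gamma_n$, with inverse $(x,p)\mapsto x-p$.

We write NCP($F$) for the standard problem $z\ge0$, $F(z)\ge0$, $z^TF(z)=0$. For a vector function, $\nabla$ denotes the Jacobian. All norms are Euclidean.

**Definition 2.1** *A* reformulation of order $m$ *is a pair of maps $g(z)\in R^n$ and $G(z,p)\in R^m$, continuously differentiable for $z$ in an open set containing $R^m_+$ and $p\in R^n$. It assigns to $f$ the problem NCP($F_f$), where*

$$F_f(z):=G(z,f(g(z))).$$

*The reformulation is* exact *if $(z,p)\mapsto(g(z),p)$ is a homeomorphism from*

$$S:=\{(z,p):\ z\ge0,\ G(z,p)\ge0,\ z^TG(z,p)=0\}$$

*onto $\Gamma_n$. We then write the inverse as $(x,p)\mapsto(z(x,p),p)$ and put $\zeta(x):=z(x,0)$.*

**Lemma 2.2** *If $(g,G)$ is exact, then for every $f$ the map $g$ is a bijection from the solutions of NCP($F_f$) onto the solutions of the UBNCP.*

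**Proof.** A vector $z$ solves NCP($F_f$) if and only if $(z,f(g(z)))\in S$. This holds if and only if $x=g(z)$ satisfies $(x,f(x))\in\Gamma_n$ and $z=z(x,f(x))$. □

**Remark:** Conversely, the conclusion of the lemma for constant functions $f$ already makes $S\to\Gamma_n$ a bijection. Exactness adds only that the inverse is continuous.

At a solution $z$ of NCP($F$), call an index set $\alpha$ *admissible* if $\{i:z_i>0\}\subseteq\alpha\subseteq\{i:F_i(z)=0\}$. The solution is *b-regular* [10] if $\nabla_\alpha F_\alpha(z)$ is nonsingular for every admissible $\alpha$. At a solution $x$ of the UBNCP we use the same definition, with $\{i:0<x_i<1\}\subseteq\alpha\subseteq\{i:f_i(x)=0\}$.

**Definition 2.3** *An exact reformulation is*

*(a)* affine *if $g$ and $G$ are affine;*

*(b)* monotone *if $F_f$ is monotone on $R^m_+$ for every monotone affine $f$;*

*(c)* regular *if, for every $f$, each b-regular solution of the UBNCP corresponds to a b-regular solution of NCP($F_f$).*

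*Its* distortion *$D\in[1,\infty]$ is the product of the Lipschitz constants of $\zeta:X\to\zeta(X)$ and of its inverse.*

To interpret $D$, take $f(x)=x-q$ with $q\in X$. The solution of this perfectly conditioned problem is $q$, and that of the reformulated problem is $\zeta(q)$. Thus $D$ is the sensitivity of $z$ to the data times the sensitivity of $x$ to $z$.

The augmented system of [7] has $z=(x,y)$, $g(z)=x$, and $G(z,p)=(p+y,\ \mathbf 1-x)$.

**Proposition 2.4** *The augmented system is exact, affine, monotone, and regular, and its distortion is 1.*

**Proof.** We have $z(x,p)=(x,\max(-p,0))$, which gives exactness and $D=1$. The Jacobian of $F_f$ differs from $\mathrm{diag}(\nabla f,0)$ by a skew-symmetric matrix, which gives monotonicity.

An admissible set for $F_f$ consists of $x$-indices $\alpha_1$ and $y$-indices $\alpha_2\subseteq\{i:x_i=1\}\subseteq\alpha_1$. Expanding its principal minor along the $y$-rows and $y$-columns gives $\pm\det\nabla_\gamma f_\gamma$ with $\gamma=\alpha_1\setminus\alpha_2$. This set $\gamma$ is admissible for $f$. □

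**Remark:** Exactness alone does not force any increase in order. With $t_\pm=\max(\pm t,0)$, the choice $g(z)=z$ and

$$G_i(z,p)=(p_i)_+^2+(z_i-1)_+^2-(p_i)_-^2\,(1-z_i)_+^2$$

is exact and has order $n$. For $n=1$ it is also monotone, since $G$ is nondecreasing in both arguments. Hence the restriction $n\ge2$ in Section 4 is needed.

## 3 Affine Reformulations

We remove the coordinates of $x$ one at a time and show that each takes two complementary pairs with it. This is in the spirit of gate elimination in circuit complexity [13]. The induction requires a class of objects that is closed under the removal.

We call a map *piecewise affine* if it is continuous and agrees at each point with one of finitely many affine maps. Such a map on $R^n$ is globally Lipschitzian, and it is affine on a tail of every ray; see [14].

**Definition 3.5** *Let $L$ be an affine subspace of points $(z,w,x,p)\in R^m\times R^m\times R^n\times R^n$, and let*

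$$S(L):=\{(z,w,x,p)\in L:\ z\ge0,\ w\ge0,\ z^Tw=0\}.$$

*Let $\sigma:R^n\to S(L)$ be piecewise affine, and suppose that $\sigma(q)$ has $(x,p)=(\Pi(q),\Pi(q)-q)$ for all $q$. A point is* reachable *if a polygonal path in $S(L)$ joins it to the range of $\sigma$. We call $(L,\sigma)$ an* $(n,m)$-model *if every reachable point has $(x,p)\in\Gamma_n$. The case $n=0$ is allowed.*

Interchanging $z_i$ and $w_i$ turns a model into a model. We write $q=(q',q_n)$ with $q'\in R^{n-1}$.

**Lemma 3.6** *Let $(L,\sigma)$ be an $(n,m)$-model with $n\ge1$. There are vectors $r^0,r^1$ parallel to $L$ and piecewise affine maps $\sigma^0,\sigma^1:R^{n-1}\to L$ such that, for each $q'$ and all sufficiently large $t$,*

$$\sigma(q',-t)=\sigma^0(q')+tr^0,\qquad \sigma(q',t)=\sigma^1(q')+tr^1.$$

*The $z$- and $w$-parts of each $r^\varepsilon$ are nonnegative and complementary, and its $x$-part is zero. The $p$-parts of $r^0$ and $r^1$ are $e_n$ and $-e_n$, respectively.*

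**Proof.** For fixed $q'$, the map $t\mapsto\sigma(q',-t)$ is affine for large $t$. Its slope $r^0$ does not depend on $q'$, because $\sigma$ is Lipschitzian. The intercept $\sigma^0$ is a pointwise limit of uniformly Lipschitzian maps. At each $q'$ it equals the value at $(q',0)$ of one of the affine maps defining $\sigma$. Hence $\sigma^0$ is piecewise affine.

The properties of $r^0$ follow by letting $t\to\infty$ in the conditions defining $S(L)$ and in the formula for $(x,p)$. The argument for $r^1$ is the same. □

Let $I^\varepsilon$ be the set of indices $i$ for which the $z_i$- or $w_i$-component of $r^\varepsilon$ is nonzero.

**Lemma 3.7** *For $\varepsilon\in\{0,1\}$ there is an $(n-1,m-|I^\varepsilon|)$-model $(L',\sigma')$ with the following property. Each of its reachable points is obtained from a reachable point of $(L,\sigma)$ having $x_n=\varepsilon$ by deleting $x_n$, $p_n$, and the pairs in $I^\varepsilon$.*

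**Proof.** Write $r=r^\varepsilon$ and $I=I^\varepsilon$. After interchanges, $r$ has $w_i>0=z_i$ for $i\in I$. By complementarity, $\sigma^\varepsilon(q')+tr$ has $z_I=0$ for large $t$. Therefore $\sigma^\varepsilon$ takes its values in

$$L_0:=L\cap\{z_I=0,\ x_n=\varepsilon\},$$

and $L_0$ is invariant under translation by $r$.

Let $\rho$ delete the coordinates $z_I,w_I,x_n,p_n$, so that $\rho(r)=0$. Put $L'=\rho(L_0)$ and $\sigma'=\rho\circ\sigma^\varepsilon$. Then $\sigma'$ is piecewise affine, takes values in $S(L')$, and has the required $(x,p)$-part.

Consider a polygonal path in $S(L')$ starting at $\sigma'(q')$. Lift its vertices to $L_0$, taking $\sigma^\varepsilon(q')$ as the first one, and add $tr$ to all of them. For large $t$, every lifted vertex has $w_I\ge0$, and the first lies in the range of $\sigma$. The lifted path therefore lies in $S(L)$, and its endpoint is reachable. This proves the stated property, which implies that $(L',\sigma')$ is a model. □

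**Proposition 3.8** *Every $(n,m)$-model has $m\ge2n$.*

**Proof.** We use induction on $n$, the case $n=0$ being trivial. If $|I^0|\ge2$ or $|I^1|\ge2$, Lemma 3.7 completes the step. For the other cases we use the following consequence of Definition 3.5:

$$\text{no reachable point has }x_n=0\text{ and }p_n<0.\tag{1}$$

Fix a point $\xi=\sigma(q',-t)$ with $t$ large; it has $x_n=0$. If $I^0$ were empty, moving from $\xi$ along $-r^0$ would stay in $S(L)$ and violate (1). By symmetry, $I^1$ is not empty either. So let $I^0=\{i\}$ and $I^1=\{l\}$. We may assume that $r^0$ has $w_i>0$, so that $\xi$ has $z_i=0$.

Suppose that $l=i$. Move from $\xi$ along $-r^0$ until $w_i=0$. At that point $z_i=w_i=0$, so we can continue along $r^1$ indefinitely without leaving $S(L)$. On this path $x_n=0$ and $p_n\to-\infty$, contradicting (1).

Hence $l\ne i$, and we may assume that $r^1$ has $w_l>0$. Let $(L',\sigma')$ be the $(n-1,m-1)$-model of Lemma 3.7 for $\varepsilon=0$. We claim that

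$$z_l>0\text{ at every reachable point of }(L',\sigma').\tag{2}$$

Otherwise $(L,\sigma)$ has a reachable point with $x_n=0$ and $z_l=0$. Moving from it along $r^1$ stays in $S(L)$ and violates (1).

By (2), $\sigma'$ takes its values in $L'\cap\{w_l=0\}$. Delete $z_l$ and $w_l$ from this subspace and from $\sigma'$, obtaining $(L'',\sigma'')$. A polygonal path in $S(L'')$ starting at $\sigma''(q')$ lifts to a polygonal path in $L'\cap\{w_l=0\}$ starting at $\sigma'(q')$.

On the lifted path, $z_l$ is initially positive. If it vanished somewhere, the first such point would be reachable, contrary to (2). So the lifted path lies in $S(L')$, and its endpoint has $(x,p)\in\Gamma_{n-1}$. Thus $(L'',\sigma'')$ is an $(n-1,m-2)$-model, and $m-2\ge2(n-1)$. □

**Theorem 3.9** *Every exact affine reformulation has order $m\ge2n$.*

**Proof.** Let $L=\{(z,G(z,p),g(z),p):z\in R^m,\ p\in R^n\}$. The set $S(L)$ is a finite union of polyhedra, and $(z,w,x,p)\mapsto x-p$ maps it bijectively onto $R^n$. On each polyhedron this map has an affine inverse, defined on a closed polyhedron. Hence the global inverse $\sigma$ is piecewise affine, and $(L,\sigma)$ is an $(n,m)$-model. □

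**Remark:** Since $L$ is arbitrary in Proposition 3.8, additional free variables and linear equations do not reduce the number of complementary pairs. Uniqueness of $z$ can also be dropped, provided that $S$ maps into $\Gamma_n$ and some piecewise affine choice of solution exists for all $q$.

**Corollary 3.10** *A feedforward ReLU network that computes $\Pi$ on $R^n$ has at least $2n$ ReLU units, whatever its depth and even if skip connections are allowed.*

**Proof.** Unit $j$ outputs $z_j=(t_j)_+$, where $t_j$ is affine in $q$ and the earlier outputs. Let $L$ be defined by $w_j=z_j-t_j$, the affine output equation for $x$, and $q=x-p$. The points of $S(L)$ are exactly the computations of the network, so we obtain a model with one pair per unit. □

## 4 Monotone Reformulations

Throughout this section, $n\ge2$ and $(g,G)$ is exact and monotone. We first show that monotonicity leaves very little freedom in $g$ and $G$. We then count dimensions at a suitable vertex of $X$.

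We need a local form of the fundamental theorem of projective geometry; see also [3, Theorem 5.7].

**Theorem 4.11** *[2] Let $n\ge2$, and let $K\subseteq R^n$ be convex with nonempty interior. An injective map from $K$ to $R^n$ that carries every segment onto a segment is the quotient of an affine map by a scalar affine function that does not vanish on $K$.*

**Lemma 4.12** *There are an affine map $P:R^n\to R^m$ and an affine function $\ell$, positive on $X$, such that $\zeta=P/\ell$. Moreover, $\nabla g$ has rank $n$ on $\zeta(X)$.*

**Proof.** The solution set of a continuous monotone NCP is convex [5]. Taking $f=0$ shows that $\zeta(X)$ is convex. It has dimension $n$, being homeomorphic to $X$.

Let $\Lambda$ be a line meeting $X$, and let $f$ be the gradient of $\frac12\mathrm{dist}(\cdot,\Lambda)^2$. This function is affine and monotone. The UBNCP has solution set $\Lambda\cap X$, on which $f=0$. Hence $\zeta(\Lambda\cap X)$ is convex, and so it is a segment. As $\zeta$ is a homeomorphism, it carries every segment in $X$ onto a segment.

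Theorem 4.11 gives $\zeta=P/\ell$ with $\ell>0$ on the interior of $X$. If $\ell(\bar x)=0$ at a boundary point, then $P(\bar x)=0$, because $\zeta$ is bounded. Then $\zeta$ would be constant on open segments ending at $\bar x$, which contradicts injectivity. So the formula holds on all of $X$. Differentiating $g(\zeta(x))=x$ gives the rank statement. □

The next two lemmas rest on the implication

$$(p-p')^T(g(z)-g(z'))>0\ \Longrightarrow\ (G(z,p)-G(z',p'))^T(z-z')\ge0,\qquad z,z'\in R^m_+.\tag{3}$$

To obtain it, apply the monotonicity of $F_f$ with

$$f(x)=p'+\frac{(p-p')(p-p')^T(x-g(z'))}{(p-p')^T(g(z)-g(z'))}.$$

We also use an elementary fact: if $b\ne0$, and $c^Tu\ge0$ whenever $b^Tu>0$, then $c$ is a nonnegative multiple of $b$.

**Lemma 4.13** *There are a relatively open set $U\subseteq R^m_+$ containing $\zeta(X)$ and a continuous function $\lambda>0$ on $U$ such that $K(z):=\lambda(z)\nabla g(z)$ has rank $n$ and*

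$$G(z,p)=G(z,0)+K(z)^Tp\qquad\text{for all }z\in U,\ p\in R^n.\tag{4}$$

**Proof.** Let $V=\{z\in R^m_+:\mathrm{rank}\,\nabla g(z)=n\}$. Take $z\in V$ with $z>0$, and put $E=\nabla g(z)$. If $(p-p')^TEu>0$, apply (3) with $z'=z-tu$ and let $t\downarrow0$. This gives $(G(z,p)-G(z,p'))^Tu\ge0$. Hence, for $p\ne p'$,

$$G(z,p)-G(z,p')=\lambda(p,p')E^T(p-p')\quad\text{with }\lambda(p,p')\ge0.$$

If $p$ and $p'$ are linearly independent, comparing the pairs $(p,0)$, $(p',0)$, and $(p,p')$ gives $\lambda(p,0)=\lambda(p',0)$. Since $n\ge2$, it follows that $\lambda(p,0)$ is a number $\lambda(z)$ independent of $p\neq0$. The formula

$$\lambda(z)=(G(z,e_1)-G(z,0))^T\nabla g_1(z)/\|\nabla g_1(z)\|^2$$

extends $\lambda$, and with it (4), continuously to all of $V$.

If $\lambda(\zeta(x))=0$, then $(\zeta(x),p)\in S$ for every $p$. This is impossible, since $(x,p)\notin\Gamma_n$ for some $p$. We may therefore take $U=\{z\in V:\lambda(z)>0\}$. □

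**Lemma 4.14** *There are $A\in R^{n\times m}$, $b\in R^n$, and $c\in R^m_+$ such that*

$$g(z)=b+\frac{Az}{1+c^Tz}\qquad\text{for all }z\in R^m_+.$$

**Proof.** Let $z'\in U$ and $z\in R^m_+$, and suppose that $p^T(g(z)-g(z'))>0$. Apply (3) to $(z,0)$ and $(z',-tp)$, use (4), and let $t\to\infty$. We get $p^TK(z')(z-z')\ge0$. Hence

$$K(z')(z-z')\text{ is a nonnegative multiple of }g(z)-g(z')\text{ whenever }g(z)\ne g(z').\tag{5}$$

If $z\in U$ as well, monotonicity for the constant function $f=p$ gives

$$(G(z,0)-G(z',0))^T(z-z')+p^T(K(z)-K(z'))(z-z')\ge0\quad\text{for all }p.$$

Therefore

$$K(z)(z-z')=K(z')(z-z')\qquad\text{for }z,z'\in U.\tag{6}$$

For $z\in R^m$ and $x\in X$, define

$$\Phi(z,x):=\ell(x)K(\zeta(x))(z-\zeta(x)).$$

This map is affine in $z$. For $z\in U$, (6) gives $\Phi(z,x)=K(z)(\ell(x)z-P(x))$, which is affine in $x$.

Fix $z\in U$ and write $\Phi(z,x)=b_0+By$ with $y=g(z)-x$. By (5), $b_0+By$ is parallel to $y$ for all $y$ in an open set. The $2\times2$ minors of these two vectors are polynomials in $y$, so they vanish identically. Since $n\ge2$, we get $b_0=0$ and $B$ is scalar. Thus, for $z\in U$,

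$$\Phi(z,x)=N(z)-\nu(z)x\qquad\text{for all }x\in X,\tag{7}$$

where $N(z):=\Phi(z,0)$ and $\nu(z):=\Phi_1(z,0)-\Phi_1(z,e_1)$. These two maps are affine on $R^m$. Since $U$ has interior points, (7) holds for all $z\in R^m$.

Now take any $z\in R^m_+$. By (5) and (7), the vector

$$[N(z)-\nu(z)g(z)]+\nu(z)(g(z)-x)$$

is a nonnegative multiple of $g(z)-x$ for all $x\in X\setminus\{g(z)\}$. Hence $N(z)=\nu(z)g(z)$ and $\nu(z)\ge0$. The function $\nu$ is not identically zero, because $\Phi$ is not.

Suppose that $\nu(\bar z)=0$ for some $\bar z\ge0$. Then $N(\bar z)=0$, so $g=N/\nu$ is constant on the segment $(\bar z,z]$ for every $z\ge0$ with $\nu(z)>0$. By continuity, $g$ is constant on $R^m_+$, which is false. So $\nu>0$ on $R^m_+$, and dividing $N$ and $\nu$ by $\nu(0)$ gives the stated form. □

The matching argument in the next proof is the one underlying Tarsi's lemma on unsatisfiable formulas [1].

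**Lemma 4.15** *There is a vertex $v$ of $X$ such that the columns of $\nabla g(\zeta(v))$ indexed by $J:=\{j:\zeta_j(v)>0\}$ have rank $n$.*

**Proof.** Put

$$y(x):=\frac{\zeta(x)}{1+c^T\zeta(x)}=\frac{P(x)}{\tilde\ell(x)},\qquad\tilde\ell:=\ell+c^TP.$$

From $g(\zeta(x))=x$ we get $AP(x)=\tilde\ell(x)(x-b)$. The left side is affine, so $\tilde\ell$ is constant. Hence $y(x)=y(0)+Cx$ for some matrix $C$, and $AC$ is the identity.

By the Cauchy–Binet formula, there is a set $T$ of $n$ indices such that the columns $T$ of $A$ and the rows $T$ of $C$ both form nonsingular matrices. A nonzero term in the determinant of the latter gives a bijection $i\mapsto j(i)$ onto $T$ with $C_{j(i),i}\ne0$.

Let $v_i=1$ if $C_{j(i),i}>0$, and $v_i=0$ otherwise. Changing the $i$th coordinate of $v$ to the opposite bound lowers $y_{j(i)}$ by $|C_{j(i),i}|$. Since $y\ge0$ on $X$, we must have $y_{j(i)}(v)>0$. Hence $T\subseteq J$.

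At $z=\zeta(v)$, with $\nu=1+c^Tz$, we have $\nabla g(z)=\nu^{-1}A(I_m-zc^T/\nu)$. The last factor has determinant $1/\nu$ and maps the coordinate subspace $R^J$ into itself, hence onto itself. Therefore $\nabla g(z)R^J=AR^J=R^n$. □

**Theorem 4.16** *If $n\ge2$, every exact monotone reformulation has order $m\ge2n$.*

**Proof.** Take $v$ and $J$ from Lemma 4.15. Let $O$ be the intersection of a small open ball about $0$ with the interior of the orthant $\{p:(v,p)\in\Gamma_n\}$. For $p\in O$, the point $z=z(v,p)$ is close to $\zeta(v)$. Hence $z\in U$, $z_J>0$, and the columns $K(z)_J$ have rank $n$. Complementarity and (4) give

$$G_J(z,0)+K(z)_J^Tp=0,$$

so $z$ determines $p$. Thus $p\mapsto z(v,p)$ is continuous and injective on $O$.

Since $g(z)=v$, this map takes its values in the affine subspace

$$\{z:\ Az=(1+c^Tz)(v-b)\}.$$

The coefficient matrix $A-(v-b)c^T$ is a positive multiple of $\nabla g(\zeta(v))$, so the subspace has dimension $m-n$. Invariance of domain gives $n\le m-n$. □

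## 5 Regular Reformulations

We now require only the preservation of b-regularity, which is the nonsingularity condition in the convergence theory of NE/SQP [10].

### 5.1 A Lower Bound on the Distortion

**Lemma 5.17** *For an exact regular reformulation and every vertex $v$ of $X$, the vector $\zeta(v)$ has at least $n$ zero components.*

**Proof.** For $f(x)=x-q$, the unique solution of the UBNCP is $\Pi(q)$, and it is b-regular. The corresponding solution $\hat z(q)$ of the reformulated problem is continuous in $q$, with $\hat z(v)=\zeta(v)$.

Let $\delta$ be the number of indices $i$ with $\zeta_i(v)=G_i(\zeta(v),0)=0$. There are $2^\delta$ admissible sets $\alpha$ at $\zeta(v)$. For each of them, b-regularity and the implicit function theorem give a locally unique, continuously differentiable solution $z^\alpha(q)$ of

$$G_\alpha(z,g(z)-q)=0,\qquad z_i=0\ \ (i\notin\alpha).$$

For $q$ near $v$, the support $\alpha$ of $\hat z(q)$ is one of these sets, and then $\Pi(q)=g(z^\alpha(q))$.

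Consider one of the $2^n$ open orthants with apex $v$. Its intersection with any small ball about $v$ is covered by the finitely many relatively closed sets $\{q:\Pi(q)=g(z^\alpha(q))\}$. One of these sets has an interior point. Shrinking the ball, we find an $\alpha$ for which $\nabla(g\circ z^\alpha)(v)$ equals the Jacobian of $\Pi$ on that orthant near $v$. These $2^n$ Jacobians are distinct diagonal matrices, so $2^\delta\ge2^n$. □

**Theorem 5.18** *An exact regular reformulation has order $n+k$ with $k\ge1$. If $k\le n$ and $\kappa:=n/k$, its distortion satisfies*

$$D\ge\frac{2^\kappa}{74\,\kappa^{5/2}}.$$

**Proof.** By Lemma 5.17, $k\ge0$ and each $\zeta(v)$ has at most $k$ nonzero components. Since $\zeta$ is injective, $k\ge1$.

Assume that $D<\infty$, and rescale $\zeta$ so that

$$\|x-x'\|\le\|\zeta(x)-\zeta(x')\|\le D\|x-x'\|.$$

The images of the vertices lie in $\binom{n+k}{k}\le(2e\kappa)^k$ coordinate subspaces of dimension $k$. Those in any one subspace lie in a ball of radius $D\sqrt n$. By the usual volume argument, this ball can be covered by at most $(1+4D\sqrt\kappa)^k\le(5D\sqrt\kappa)^k$ balls of radius $\sqrt k/2$.

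Two vertices whose images lie in the same small ball differ in at most $k$ coordinates. So each small ball accounts for at most $\sum_{j\le k}\binom nj\le(e\kappa)^k$ vertices. Altogether,

$$2^n\le(10e^2\kappa^{5/2}D)^k,$$

and $10e^2<74$. □

### 5.2 A Matching Construction

Let $1\le k\le n$ and $M=\lceil n/k\rceil$. Split the coordinates into $k$ nonempty blocks of size at most $M$. Each block receives one additional variable.

The recursion below is adapted from the classical embedding of a torus as an iterated tube. The related idea of folding an interval repeatedly appears in Nesterov's Chebyshev–Rosenbrock functions [8].

Put $\beta=2+1/M$ and $\tau=(\beta-2)/\beta=1/(2M+1)$. Choose a positive $C^\infty$ function $\chi$ on $R$ with $\chi(t)\ge t$ everywhere and $\chi(t)=t$ for $t\ge\tau^2/4$. Define

$$\varphi(t)=\frac\tau2\exp\int_{\tau^2/4}^t\frac{ds}{2\chi(s)}.$$

Then $\varphi>0$, $\varphi'>0$, and $\varphi(t)=\sqrt t$ for $t\ge\tau^2/4$. For all $t\ge0$ we have $\varphi(t)\ge\sqrt t$ and $2t\varphi'(t)\le\varphi(t)$.

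Consider a block of size $d$, with variables $z=(z_0,\dots,z_d)$. Set $s_0=z_0-2$ and, for $j=1,\dots,d$,

$$t_j=s_{j-1}^2+z_j,\qquad r_j=\varphi(t_j),\qquad s_j=1+\beta(r_j-1),\qquad u_j=s_{j-1}/r_j.$$

Define

$$g_j(z)=\tfrac12(1+u_j),\qquad h(z)=s_d,\qquad G(z,p)=\nabla g(z)^Tp+h(z)\nabla h(z).$$

For $z\ge0$ we have $r_j\ge|s_{j-1}|$, so $g(z)\in[0,1]^d$. Note also that $|s_j|\le1$ if and only if $\tau\le r_j\le1$.

The map $\Psi=(g,h)$ has a smooth inverse on its range. It is given by $s_d=h$, the backward recursion

$$r_j=1+(s_j-1)/\beta,\qquad s_{j-1}=u_jr_j,\qquad z_j=\varphi^{-1}(r_j)-s_{j-1}^2,\tag{8}$$

and $z_0=s_0+2$. In particular, $\nabla\Psi$ is nonsingular.

**Lemma 5.19** *If $z\ge0$, $G(z,p)\ge0$, and $z^TG(z,p)=0$, then $h(z)=0$.*

**Proof.** Let $\dot z=\nabla\Psi(z)^{-1}(0,-h(z))$, and denote derivatives along $\dot z$ by dots. Then

$$\dot u_j=0,\qquad\dot s_d=-s_d,\qquad\dot r_j=\dot s_j/\beta,\qquad\dot s_{j-1}=u_j\dot r_j.$$

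We first show by backward induction that

$$|s_j|>1\ \Longrightarrow\ s_j\dot s_j\le0.\tag{9}$$

This is clear for $j=d$. If $|s_{j-1}|>1$, then $r_j>1$ and $s_j>1$. Hence $\dot r_j\le0$, and $s_{j-1}\dot s_{j-1}=u_j^2r_j\dot r_j\le0$.

Next we show that $\dot z_j\ge0$ whenever $z_j=0$. If $z_0=0$, then $s_0=-2$, and (9) gives $\dot z_0\ge0$. If $z_j=0$ with $j\ge1$, then $t_j=s_{j-1}^2$, and (8) gives

$$\dot z_j=\dot r_j\left(\frac1{\varphi'(t_j)}-\frac{2t_j}{\varphi(t_j)}\right).$$

The factor in parentheses is nonnegative, and it vanishes if $t_j\ge\tau^2/4$. If $t_j<\tau^2/4$, then $r_j<\tau$ and $s_j<-1$, so $\dot r_j\ge0$ by (9). In both cases $\dot z_j\ge0$.

Complementarity now gives $0\le G(z,p)^T\dot z=-h(z)^2$. □

**Lemma 5.20** *The pair $(g,G)$ is an exact reformulation of order $d+1$ for the box $[0,1]^d$.*

**Proof.** Run (8) from $h=0$ and $x\in[0,1]^d$, with $u_j=2x_j-1$. By backward induction, $|s_j|\le1$ and $\tau\le r_j\le1$. Consequently $z_0\ge1$ and

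$$z_j=r_j^2(1-u_j^2)=4r_j^2\,g_j(1-g_j),\qquad j=1,\dots,d.\tag{10}$$

Thus $g$ is a homeomorphism from $\{z\ge0:h(z)=0\}$ onto $[0,1]^d$. Since $r_j>\tau/2$, the identity (10) holds in a neighborhood of each point of this set.

At such a point, let $x=g(z)$ and $Z=\{j:z_j=0\}=\{j:x_j\in\{0,1\}\}$. For $j\in Z$, differentiating (10) gives $\nabla g_j=(1-2x_j)e_j/(4r_j^2)$. The gradients $\nabla g_j$ are linearly independent. Hence $G(z,p)=\sum_jp_j\nabla g_j$ vanishes outside $Z$ if and only if $p_j=0$ for all $j\notin Z$. In that case,

$$G_j(z,p)=\frac{(1-2x_j)p_j}{4r_j^2},\qquad j\in Z.\tag{11}$$

So $(z,p)\in S$ if and only if $(x,p)\in\Gamma_d$. Together with Lemma 5.19, this proves exactness. □

**Theorem 5.21** *For $1\le k\le n$ and $M=\lceil n/k\rceil$, there is an exact regular reformulation of order $n+k$, of class $C^\infty$, with $g(R^{n+k}_+)\subseteq X$ and*

$$D\le180\,M^2\,2^M.$$

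**Proof.** Concatenate the maps $g$ and $G$ of the $k$ blocks. The set $S$ is the product of the corresponding sets for the blocks, so the reformulation is exact. Now $h\in R^k$, and $G=\nabla g^Tp+\nabla h^Th$.

To prove regularity, let $x$ be a b-regular solution of the UBNCP and let $z$ be the corresponding solution of NCP($F_f$). Let $\alpha$ be admissible at $z$, with complement $B$. The $k$ additional variables are positive, so we may regard $B$ as a subset of $\{1,\dots,n\}$. By (10) and (11), the set $\gamma=\{1,\dots,n\}\setminus B$ is admissible at $x$.

By (10), $g_B$ is constant near $z$ on the subspace $\{z_B=0\}$. Hence the Jacobian $W$ of $(g_\gamma,h)$ with respect to $z_\alpha$ is nonsingular there, and on this subspace

$$(F_f)_\alpha=W^T\begin{pmatrix}f_\gamma\circ g\\ h\end{pmatrix}.$$

The second factor vanishes at $z$. Therefore

$$\nabla_\alpha(F_f)_\alpha(z)=W^T\begin{pmatrix}\nabla_\gamma f_\gamma(x)&0\\0&I_k\end{pmatrix}W,$$

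which is nonsingular.

It remains to bound the distortion. Squared norms add over blocks, so it suffices to bound both Lipschitz constants for one block. Let $\Delta$ denote the difference between the values at two points of $\zeta([0,1]^d)$.

By (8), $|\Delta s_{j-1}|\le|\Delta u_j|+\frac12|\Delta s_j|$. Since $\Delta s_d=0$, we get $\|\Delta s\|\le2\|\Delta u\|$. By (10), $|\Delta z_j|\le|\Delta s_j|+2|\Delta u_j|$ for $j\geq1$, and $\Delta z_0=\Delta s_0$. Hence

$$\|\Delta z\|\le4\|\Delta u\|=8\|\Delta x\|.$$

In the other direction, the relations $r_j^2=s_{j-1}^2+z_j$ and $r_j\ge\max(\tau,|s_{j-1}|)$ give

$$|\Delta s_j|=\beta|\Delta r_j|\le\beta|\Delta s_{j-1}|+\frac{\beta}{2\tau}|\Delta z_j|.$$

Since $\beta\ge2$ and $\tau\le1/3$, it follows that $|\Delta s_j|\le3\beta^j\|\Delta z\|/(2\tau)$. Consequently,

$$|\Delta u_j|\le\frac{|\Delta s_{j-1}|+|\Delta r_j|}{\tau}\le\frac{3\beta^{j-1}}{\tau^2}\|\Delta z\|,\qquad\|\Delta x\|\le\frac{3\beta^d}{2\tau^2}\|\Delta z\|.$$

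Using $\beta^d\le\sqrt e\,2^M$ and $1/\tau\le3M$, we obtain $D\le108\sqrt e\,M^22^M\le180M^22^M$. □

**Remark:** The last two theorems show that, among exact regular reformulations, bounded distortion requires a number of additional variables proportional to $n$. For fixed $c>0$, the least number compatible with distortion at most $n^c$ is $(1+o(1))\,n/(c\log_2n)$.

## 6 Conclusions

We have shown that the augmented system has the least possible order among exact affine reformulations of the UBNCP and, for $n\ge2$, among exact reformulations that preserve monotonicity. Within these classes, no rewriting of the problem for a standard NCP solver can remove the factor of two in size that motivates the bounded method of [7, 11]. If only b-regularity must be preserved, the order can be lowered, and we have determined the resulting distortion up to a factor polynomial in $n/k$.

These are bounds on size and distortion, not on running time. They do not cover reformulations that use derivatives of $f$ or several values of $f$. We also do not know whether Theorem 3.9 remains true when the auxiliary variables are nonunique and admit no piecewise affine choice.
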